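# Norm Estimation With Max–Stable Sketches Using a Counting Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a non–zero, non–negative signal $f$, summarized by $K$ maxima of its values weighted with independent $\alpha$–Fréchet variables. The main theorem of Stoev, Hadjieleftheriou, Kollios and Taqqu [12] states that a rescaled median of these maxima estimates the $F_\alpha$–norm of $f$ within relative error $\epsilon\in(0,1)$, with probability at least $1-\delta$, once $K\ge C\epsilon^{-2}\ln(1/\delta)$. Here $C$ depends only on $\alpha$. We prove this theorem, for all $\alpha>0$ and $\delta>0$, by one union bound over the subsets of $\{1,\dots,K\}$. No concentration inequality, moment generating function or limit theorem is used. Bounding the same sum from below gives a short proof of their asymptotic formula for the sketch size. With some additional calculus, it also gives the smallest possible value of $C$.

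## 1 Introduction

Consider a router that reports, once a minute, how many bytes each address has sent. An operator may want to know what the load would be if every address reached its own peak in the same minute, without keeping a counter for each address. This quantity is the max–dominance norm of Cormode and Muthukrishnan [3]. The max–stable sketch [12, 13] estimates it, or any other chosen $F_\alpha$–norm of the vector of peaks, from a small number of running maxima.

Formally, non–negative signals $f_s$ on $\{1,\dots,N\}$ arrive as tuples $(i,f_s(i))$. Their dominant signal is $f(i)=\max_s f_s(i)$, and the target is $\|f\|_{\ell_\alpha}=(\sum_i f(i)^\alpha)^{1/\alpha}$. The sketch depends on the stream only through $f$, so it is enough to study one signal $f\ne0$. As in the theorems of [12], the random weights are fully independent and arithmetic is exact.

The main guarantee is Theorem 1 of [12]: for fixed $\alpha$, the median of $O(\epsilon^{-2}\ln(1/\delta))$ maxima gives an $(\epsilon,\delta)$–approximation. Our proof rests on the following observation. Suppose that each maximum is too small with probability at most $p<1/2$, and too large with probability at most $p$. Then the ways for the median to fail, in both directions together, can be indexed by the $2^K$ subsets of $\{1,\dots,K\}$. Each has probability at most $(p(1-p))^{K/2}$. The failure probability is therefore at most $(4p(1-p))^{K/2}$.

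The proof is in Section 3.1, and Section 3.2 shows that the bound does not depend on how the median of an even sample is defined. The later subsections are not needed for the main theorem. They show that the count is sharp enough to give the asymptotic sketch size (Theorem 2 of [12]) and the optimal constant $C$, which was left undetermined in [12].

## 2 Related Work

Cohen [2] estimated sums from minima of exponential variables, and Indyk [7] estimated norms from medians of sum–stable variables. The max–stable sketch, its estimator and the distributional identity (3) below come from [12, 13]. Both of these papers obtain the median guarantee by citing Lemma 2 of [7].

The shortest earlier complete argument that we know applies the Chernoff–Hoeffding inequality [5] to each tail of the median. Written out, it needs an exponential Markov inequality, an estimate of a moment generating function and a choice of the exponent. It ends with the bound $2e^{-K(1-2p)^2/2}$. Because of the factor 2, this gives the stated theorem only for $\delta$ bounded away from 1. Other treatments of sample medians integrate a Beta density (Huber [6], for odd $K$) or use the Dvoretzky–Kiefer–Wolfowitz inequality (e.g., Liu and Roberts [8]). In comparison, our argument replaces these tools by the inequality $p<1-p$, and it gives a smaller bound than Hoeffding's, with no factor 2.

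Bounding a majority vote one outcome at a time is a classical idea, which we take from the proof of the amplification lemma in Sipser's book [11]. For odd $K$, inequality (6) below is known from work on the median trick; see Niemiro and Pokarowski [9]. Berend and Kontorovich [1] write the error of a weighted vote as a sum over outcomes and bound it from below with Chebyshev's inequality, and Section 3.3 is in the same spirit. Section 3.2 uses de Moivre's formula for the mean absolute deviation of a binomial variable [4]. We claim none of these ideas. Our contribution is the resulting analysis of the sketch, including the bound for an arbitrary median of an even sample and the optimal constant. Everything needed from these sources is proved below.

The asymptotic sketch size is derived in [12] from the Brownian bridge limit of the empirical process, the asymptotic normality of the median and a Gaussian tail estimate. That derivation evaluates the normal approximation at a point which tends to infinity, where weak convergence alone does not control the relative error. Our proof uses two finite–sample inequalities instead. Finally, Pavan and Tirthapura [10] estimate the max–dominance norm by sampling, with a different sketch that we do not analyze.

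## 3 The Max–Stable Sketch

### 3.1 Estimating the Norm

Fix $\alpha>0$ and a non–zero signal $f:\{1,\dots,N\}\to[0,\infty)$. Let $Z_j(i)$, for $1\le j\le K$ and $1\le i\le N$, be independent with $\mathbb P\{Z_j(i)\le x\}=e^{-x^{-\alpha}}$, $x>0$. The sketch and the estimator are

$$E_j(f):=\max_{1\le i\le N} f(i)Z_j(i),\qquad 1\le j\le K, \tag{1}$$

$$L_\alpha(f):=(\ln2)^{1/\alpha}\,\mathrm{med}\{E_j(f),\ 1\le j\le K\}. \tag{2}$$

In this subsection the median is the $\lceil K/2\rceil$–th smallest value. Section 3.2 covers every other convention.

The ratio $L_\alpha(f)/\|f\|_{\ell_\alpha}$ is the median of the independent variables $X_j:=(\ln 2)^{1/\alpha}E_j(f)/\|f\|_{\ell_\alpha}$. A maximum is at most $t$ exactly when all of its terms are, so for $t>0$:

$$\mathbb P\{X_j\le t\}=\prod_{i=1}^N 2^{-t^{-\alpha}f(i)^\alpha/\|f\|_{\ell_\alpha}^\alpha}=2^{-t^{-\alpha}}=:G(t). \tag{3}$$

Notice that $G(1)=1/2$, and that $G'$ is continuous and positive. Given $\epsilon\in(0,1)$, set

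$$p:=\max\{G(1-\epsilon),\ 1-G(1+\epsilon)\},\qquad q:=1-p, \tag{4}$$

so that $0<p<1/2<q$. Let $P_K$ be the failure probability, that is, the probability that the median of the $X_j$ lies outside $[1-\epsilon,1+\epsilon]$.

**Theorem 1.** *For every $\alpha>0$ there is a constant $C>0$, depending only on $\alpha$, such that for all $\epsilon\in(0,1)$, all $\delta>0$ and all positive integers $K\ge C\epsilon^{-2}\ln(1/\delta)$:*

$$\mathbb P\Big\{\Big|\frac{L_\alpha(f)}{\|f\|_{\ell_\alpha}}-1\Big|\le\epsilon\Big\}\ge1-\delta. \tag{5}$$

*Proof.* Call an index $j$ *low* if $X_j<G^{-1}(p)$ and *high* if $X_j>G^{-1}(q)$. Each has probability $p$. By (4), a median below $1-\epsilon$ forces at least $K/2$ low indices, and a median above $1+\epsilon$ forces more than $K/2$ high indices. Hence failure implies one of the following $2^K$ events, one for each $J\subseteq\{1,\dots,K\}$:

$$A_J:=\begin{cases}\text{the low indices are exactly those in }J, & \text{if } |J|\ge K/2,\\ \text{the high indices are exactly those outside }J, & \text{if } |J|<K/2.\end{cases}$$

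We have $\mathbb P(A_J)=p^kq^{K-k}$ with $k=\max\{|J|,K-|J|\}\ge K/2$. Since $p<q$, this is at most $(pq)^{K/2}$, and so

$$P_K\le(4pq)^{K/2}. \tag{6}$$

Let $c>0$ be the minimum of $G'$ on $[1/2,3/2]$. Moving from $1$ to $1\pm\epsilon/2$ already changes $G$ by at least $c\epsilon/2$, so $1-2p\ge c\epsilon$. Thus $4pq=1-(1-2p)^2\le e^{-c^2\epsilon^2}$, and (6) gives (5) with $C=2/c^2$. $\square$

### 3.2 Other Medians

When $K$ is even, any value between the two middle observations may be called a median, their average being a common choice. Counting the sets of size $K/2$ twice in the proof above gives $P_K\le2(4pq)^{K/2}$ for every such choice. This is already at least as strong as the Chernoff–Hoeffding bound. Counting the ties exactly removes the factor 2.

**Proposition 1.** *Let $K=2m$, and let the median be any value between the $m$–th and $(m+1)$–st smallest observations, endpoints included. Then (6) holds, and hence so does Theorem 1, with the same constant.*

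*Proof.* Failure forces at least $m$ low indices or at least $m$ high ones. The only case not covered by the $A_J$ is that exactly $m$ indices are high and the others are not all low. This has probability $\binom{2m}{m}p^m(q^m-p^m)$. With $r:=p/q$ we get

$$P_K\le(pq)^m\Big[\sum_{k=0}^{2m}\binom{2m}{k}r^{|k-m|}+\binom{2m}{m}(1-r^m)\Big]. \tag{7}$$

By convexity, $r^d\le1-\frac dm(1-r^m)$ for $0\le d\le m$. Also, by symmetry and telescoping,

$$\sum_{k=0}^{2m}\binom{2m}{k}\frac{|k-m|}{m}=2\sum_{k=m+1}^{2m}\Big[\binom{2m-1}{k-1}-\binom{2m-1}{k}\Big]=\binom{2m}{m}.$$

The sum in (7) is therefore at most $4^m-\binom{2m}{m}(1-r^m)$, and the bracket is at most $4^m$. $\square$

From now on, any convention for the median is allowed.

### 3.3 Estimating the Sketch Size

We next prove Theorem 2 of [12], by showing that (6) has the right exponent.

**Theorem 2.** *Fix $\alpha>0$, and let $K(\epsilon,\delta)$ be the least positive integer satisfying (5). As $\epsilon,\delta\to0$, at arbitrary relative rates,*

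$$K(\epsilon,\delta)\sim\frac{2}{\alpha^2(\ln2)^2}\,\frac{\ln(1/\delta)}{\epsilon^2}. \tag{8}$$

*Proof.* By (4), one of the two half–lines outside $[1-\epsilon,1+\epsilon]$ has probability exactly $p$. The estimator fails if more than $K/2$ of the $X_j$ fall in it. Let $r=p/q$, and let $D$ be the number of heads in $K$ fair coin tosses, minus $K/2$. Then

$$P_K\ge\sum_{k>K/2}\binom Kk p^kq^{K-k}=(4pq)^{K/2}\,\mathbb E\big[r^D\,1_{\{D>0\}}\big].$$

Conditioning on the first $K-1$ tosses shows that $\mathbb P\{D=0\}\le1/2$. Chebyshev's inequality gives $\mathbb P\{|D|>\sqrt K\}\le1/4$. By symmetry, $\mathbb P\{0<D\le\sqrt K\}\ge1/8$. Writing $\lambda:=-\frac12\ln(4pq)$ and $\theta:=\ln(q/p)$, and recalling (6), we obtain for all $K\ge1$ and $\epsilon\in(0,1)$:

$$\tfrac18\,e^{-\lambda K-\theta\sqrt K}\le P_K\le e^{-\lambda K}. \tag{9}$$

As $\epsilon\to0$, we have $a:=1-2p\sim2G'(1)\epsilon=\alpha\epsilon\ln2$. Moreover,

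$$\lambda=-\tfrac12\ln(1-a^2)\sim a^2/2,\qquad \theta=\ln\frac{1+a}{1-a}\sim2a.$$

In particular, $\theta\le3\sqrt\lambda$ for small $\epsilon$.

Put $\ell=\ln(1/\delta)$ and $K=K(\epsilon,\delta)$. The upper bound in (9) gives $K\le\lceil\ell/\lambda\rceil$. The lower bound, together with $P_K\le\delta$, gives $\ell\le\lambda K+3\sqrt{\lambda K}+\ln8$. Hence

$$\ell-3\sqrt{\ell+\lambda}-\ln8\ \le\ \lambda K\ \le\ \ell+\lambda.$$

Since $\ell\to\infty$ and $\lambda\to0$, we get $K\sim\ell/\lambda$, which is (8). $\square$

### 3.4 The Optimal Constant

Theorem 2 concerns small $\epsilon$ and $\delta$, whereas the constant in Theorem 1 must serve for all of them. Since (6) has no prefactor, (9) reduces the search for that constant to calculus. Define

$$H(t):=-\ln\big(4G(t)(1-G(t))\big)\ge0,\qquad t>0.$$

**Theorem 3.** *For every $\alpha>0$, the smallest $C$ for which Theorem 1 holds is*

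$$C_\alpha=\frac{2}{H(2)}=\frac{-2}{\ln\big(4g(1-g)\big)},\qquad g=2^{-2^{-\alpha}}.$$

For the max–dominance norm this gives $C_1=2/\ln\frac{1+\sqrt2}{2}\approx10.63$. The corresponding asymptotic constant in (8) is about $4.16$.

*Proof.* We first show that $H(t)/(t-1)^2$, extended by continuity at $t=1$, is non–increasing. Put $x=\alpha\ln t$ and $y=e^{-x}\ln2$, so that

$$H(t)=h(x):=y-\ln(1-e^{-y})-\ln4.$$

Let $B(y):=y/(e^y-1)$. Since $dy/dx=-y$,

$$h'(x)=B(y)-y,\qquad h''(x)=y\big(1-B'(y)\big),\qquad h'''(x)=-y\big(1-B'(y)-yB''(y)\big).$$

Now $B=1/W$, where $W(y)=\int_0^1e^{yz}\,dz$. We have $0\le W'\le W$, and $(W')^2\le WW''$ by the Cauchy–Schwarz inequality. Thus $B'\le0$, and

$$yB''=y\,\frac{2(W')^2-WW''}{W^3}\le\frac yW=\frac{y^2}{e^y-1}\le1,$$

because $e^y-1\ge y+y^2/2+y^3/6\ge y^2$. It follows that $h'''\le0$. As $h(0)=h'(0)=0$, Taylor's formula shows that

$$\frac{h(x)}{x^2}=\int_0^1(1-z)\,h''(zx)\,dz$$

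is non–increasing on $\mathbb R$. Also, $\ln t/(t-1)$ is positive and decreasing, by concavity of the logarithm. Therefore

$$\frac{H(t)}{(t-1)^2}=\frac{h(x)}{x^2}\Big(\frac{\alpha\ln t}{t-1}\Big)^2$$

is a product of non–negative, non–increasing functions of $t$, as required.

By (4) and this monotonicity,

$$2\lambda=\min\{H(1-\epsilon),H(1+\epsilon)\}=H(1+\epsilon)\ge H(2)\,\epsilon^2.$$

The upper bound in (9) now gives $P_K\le e^{-K\epsilon^2/C_\alpha}$, so Theorem 1 holds with $C_\alpha$.

Conversely, suppose that it holds with $C$. Choosing $\delta=e^{-K\epsilon^2/C}$ gives $P_K\le e^{-K\epsilon^2/C}$ for every $K$ and $\epsilon$. Comparing with the lower bound in (9) and letting $K\to\infty$ yields $\epsilon^2/C\le\lambda=H(1+\epsilon)/2$. Letting $\epsilon\to1$ gives $C\ge C_\alpha$. $\square$

## 4 Conclusion

With independent Fréchet weights, the norm guarantee of the max–stable sketch follows from the product formula (3) and one union bound over $2^K$ events. The resulting inequality holds for every sketch size and every convention for the median. Together with the lower bound in (9), it determines both the asymptotic size of the sketch and the best constant in the finite–sample guarantee.
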